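# Minimax Limits of Conditional Covariance Ordering in Functional Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Tan (2026) showed that a gap between norms of conditional covariance operators identifies the causal ordering of random functions, whichever norm is used. We determine, up to logarithmic factors, the smallest gap that any procedure can exploit. Consider $n$ full observations of a linear model with $3\le p\le n$ nodes. Suppose that the regression operators have bounded operator norm, and that the functions have sub-Gaussian rank-$d$ approximation errors of order $d^{-\beta}$, where $\beta\ge0$. The critical gap in the Schatten $q$-norm is then $(p/n)^{1+2\beta-1/q}+n^{-1/2}$. When $\beta=0$, the same rate holds for mixed linear and non-linear models. In that case a Hilbert–Schmidt gap $\tau$ costs about $p/\tau^2$ observations, and every larger Schatten norm costs a higher power of $1/\tau$. A trace-norm gap of $10^{-5}$ is then insufficient at every sample size, even for three Gaussian nodes whose errors have the same eigenvalues. We also find the rate when the regression operators have bounded Hilbert–Schmidt norm. The upper bounds are attained by a greedy procedure without tuning parameters.

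## 1 Introduction

When the nodes of a causal graph are curves, the variation left unexplained by a regression is an operator. To rank nodes by their unexplained variation, one must reduce this operator to a number. It is then natural to ask how large a difference between these numbers can be detected, and how the answer depends on the reduction.

For scalar variables, equal error variances identify a linear model (Peters and Bühlmann, 2014). An ordering can be found by repeatedly selecting the smallest conditional variance (Chen et al., 2019; Park, 2020). Gao et al. (2022) and Daskalakis et al. (2025) gave upper and lower bounds on the sample size for sparse Gaussian graphs. The latter work shows that a variance gap $\tau$ requires at least order $\tau^{-2}$ observations.

For functional variables, identifiability has been derived from non-linearity (Lee and Li, 2022) and from non-Gaussianity (Zhou et al., 2023; Yang et al., 2024). Li and Tan (2026) instead compared Hilbert–Schmidt (HS) norms of conditional covariance operators. Their Remark 1 observes that any other norm can be used for identification. They proved consistency for a fixed number $p$ of nodes, with an error bound that is never better than $n^{-1/12}$, and left diverging $p$ open. They gave no lower bound.

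In this article, we find the minimax rate for their problem in every Schatten norm, up to logarithmic factors. Our setting is that of fully observed linear models with $3\le p\le n$, under uniform sub-Gaussian and operator bounds. The rate also covers their mixed non-linear model when no eigenvalue decay is imposed.

Our first contribution is a lower bound for all procedures, which already holds for Gaussian models with equal error norms. Suppose that no decay is imposed and the regression operators have bounded operator norm. For fixed $p$, the HS norm is then the largest Schatten norm in which gaps of nearly order $n^{-1/2}$ can be used. In the same linear class, uniform consistency at a fixed gap can fail for a unitarily invariant norm exactly when that norm is equivalent to the trace norm.

The closest earlier lower bound is that of Kong and Valiant (2018), for a scalar residual variance under an unknown high-dimensional design covariance. Our argument shares its principle that few observations reveal only low-order moments of a covariance matrix. Here the hidden information must also reverse an edge, keep all error norms exactly equal, and be spread over $p$ nodes that all satisfy the gap condition.

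Our second contribution is a matching procedure. It needs no eigengaps, no injectivity of covariance operators, and no assumption on regressions other than the structural ones. For fixed $p$, it improves the HS rate to $n^{-1/2}\log^4n$ in both linear and mixed models, at the price of sub-Gaussian tails in place of fourth moments.

Section 2 introduces the model classes, and Section 3 the procedure. Section 4 states the theorems, Section 5 presents the construction behind the lower bounds, and Section 6 concludes. The remaining proofs are in the Supplementary Material, which follows the references.

## 2 Functional Additive Noise Model and Its Gap

### 2.1 Model and Notations

Let $\mathbb G$ be a directed acyclic graph on $\{1,\dots,p\}$. We write $\mathrm{pa}(i)$, $\mathrm{de}(i)$ and $\mathrm{nd}(i)$ for the parents, descendants and non-descendants of $i$, none of which includes $i$. A set is *ancestral* if it contains the parents of all its members. An ordering is *valid* if it places parents before children.

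Each $X_i$ takes values in $L^2[0,1]$. For a compact operator $T$ with singular values $s_1\ge s_2\ge\cdots$, the Schatten norm $\|T\|_q$ is the $\ell_q$ norm of $(s_i)$. The values $q=1,2,\infty$ give the trace, HS and operator norms. We use Ky Fan's dominance principle: if $\sum_{i\le k}s_i(T)\le\sum_{i\le k}s_i(T')$ for all $k$, then $\|T\|\le\|T'\|$ in every unitarily invariant norm (Gohberg and Krein, 1969, Chapter III).

Let $\kappa$ be a known measurable positive semidefinite kernel on $L^2[0,1]$, with $\kappa(f,f)\le1$ and a separable reproducing kernel Hilbert space. Put $Z_j=(X_j,\kappa(\cdot,X_j))$ and $Z_{\mathbb S}=(Z_j)_{j\in\mathbb S}$.

**Definition 1.** A *mixed model* satisfies
$$X_i=\mu_i+R_i\{Z_{\mathrm{pa}(i)}-E Z_{\mathrm{pa}(i)}\}+\epsilon_i,\qquad i=1,\dots,p,$$
where the $R_i$ are bounded linear operators and the $\epsilon_i$ are independent and centered. A *linear model* is a mixed model with $\kappa=0$.

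Fix $L\ge2$, $\beta\ge0$ and $r\in\{2,\infty\}$.

**Assumption 1.** For each $i$, each $V\in\{X_i,\kappa(\cdot,X_i)\}$ and each integer $d\ge0$, there is an orthogonal projection $P$ of rank at most $d$ such that
$$E\exp\{(d+1)^{2\beta}\|(I-P)V\|^2/L^2\}\le2 .$$

**Assumption 2.** For each $i$, $\|R_i\|_r\le L$.

For $\beta=0$, Assumption 1 only says that $\|X_i\|$ is sub-Gaussian. For $\beta>0$, it is a sub-Gaussian form of the eigenvalue condition in Assumption 4 of Li and Tan (2026). A centered Gaussian element $U$ satisfies $E\exp\{\|U\|^2/(4E\|U\|^2)\}\le\sqrt2$, by Jensen's inequality. For a centered linear Gaussian model it therefore suffices to find projections with
$$E\|(I-P)X_i\|^2\le(d+1)^{-2\beta}.\tag{2.1}$$

The case $r=\infty$ corresponds to the bounded operators in Proposition 1 of Li and Tan (2026). The case $r=2$ corresponds to the HS operators in their regression model.

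Let $\mathcal L_r(\beta)$ and $\mathcal M_r(\beta)$ be the classes of linear and mixed models satisfying both assumptions. Note that $\mathcal L_r(0)\subseteq\mathcal M_r(0)$ for every $\kappa$.

### 2.2 The Conditional Covariance Gap

Let $\Gamma_{k|\mathbb S}$ be the covariance operator of $X_k-E(X_k\mid X_{\mathbb S})$, and let $\Gamma_{\epsilon_j}$ be that of $\epsilon_j$.

**Definition 2.** The *gap* of a model in a unitarily invariant norm is
$$\min_{j}\ \min_{k\in\mathrm{de}(j)}\big\{\|\Gamma_{k|\mathrm{nd}(j)}\|-\|\Gamma_{\epsilon_j}\|\big\}.$$
The gap in $\|\cdot\|_q$ is denoted by $\tau_q$.

The quantity $\tau_2$ is exactly the margin in Assumption 3 of Li and Tan (2026). That assumption compares $\Gamma_{k|\mathbb S}$ with $\Gamma_{j|\mathbb S}=\Gamma_{\epsilon_j}$ over ancestral sets $\mathbb S$ containing $\mathrm{pa}(j)$ but not $j$. The largest such set is $\mathrm{nd}(j)$, and $\Gamma_{k|\mathbb S}$ decreases as $\mathbb S$ grows.

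We observe independent copies $(X_{1a},\dots,X_{pa})$, $a=1,\dots,n$. The *critical gap* $\tau_q^*(\mathcal P)$ of a class $\mathcal P$ is the infimum of those $\tau>0$ for which some procedure returns a valid ordering, with probability at least $3/4$, under every model in $\mathcal P$ with $\tau_q\ge\tau$.

## 3 Estimation

We estimate conditional covariances by weighted quadratic forms,
$$\hat\Gamma_{k|\mathbb S}=\frac1n\sum_{a,b=1}^nW_{ab}\,X_{ka}\otimes X_{kb}.\tag{3.1}$$
The matrix $W$ depends only on the Gram matrix $G$ of the vectors $\zeta_a=(\sqrt p,Z_{\mathbb S,a})$, $a=1,\dots,n$.

Put $T=\lceil\log_2n\rceil$ and $H_0=I_n$. For $t=0,\dots,T-1$, define
$$W_t(\lambda)=H_t^{1/2}\big(I+\lambda^{-1}H_t^{1/2}GH_t^{1/2}\big)^{-1}H_t^{1/2},$$
extended to $\lambda=0$ by continuity. Let $\lambda_t$ be the smallest $\lambda\ge0$ with $\operatorname{tr}W_t(\lambda)\ge\operatorname{tr}H_t/2$. Let $W_t$ be the multiple of $W_t(\lambda_t)$ whose trace is $\operatorname{tr}H_t/2$, and set $H_{t+1}=H_t-\operatorname{diag}(W_t)$. Finally, put $W_T=H_T$.

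The *one-step weights* are $W=2W_0$. The *iterated weights* are $W=\sum_{t=0}^TW_t$. By induction, $0\preceq W_t\preceq H_t\preceq I$ and $\operatorname{tr}H_t=n2^{-t}$. Hence both choices satisfy
$$0\preceq W\preceq(T+1)I,\qquad\operatorname{tr}W=n,\tag{3.2}$$
and the iterated weights have unit diagonal.

Starting from $\mathbb S=\emptyset$, we repeatedly append the node $k\notin\mathbb S$ that minimizes $\|\hat\Gamma_{k|\mathbb S}\|_q$, breaking ties by the smallest label. Call the result $\hat\pi_q$. It requires only $n\times n$ matrix computations and does not use $L$, $\beta$ or $r$.

The one-step estimator is an operator version of the ridge variance estimator with a degrees-of-freedom correction (Liu et al., 2020). In non-linear models, the residuals of descendants can be heteroscedastic, and the unit diagonal removes the resulting bias. Diagonal corrections serve a similar purpose in Kline et al. (2020). The halving scheme is modeled on partial coloring in discrepancy theory (Spencer, 1985).

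## 4 Minimax Theory

Throughout, $3\le p\le n$ and $1\le q\le\infty$, and $c,C$ are positive constants depending only on $L,\beta,q$. Put $\alpha=1+2\beta-1/q$ and
$$\rho_\infty=\Big(\frac pn\Big)^{\alpha}+\frac1{\sqrt n},\qquad 
\rho_2=\Big(\frac pn\Big)^{1+2\beta}+\frac{\mathbf 1\{q>1\}}{n^{\alpha}}+\frac1{\sqrt n}.$$

**Theorem 1.** *The ordering $\hat\pi_q$ is valid with probability at least $1-1/n$ in each of the following cases.*

1. *The model is in $\mathcal L_r(\beta)$, the one-step weights are used, and $\tau_q\ge C\rho_r\log^4n$.*
2. *The model is in $\mathcal M_r(\beta)$, the iterated weights are used, and $\tau_q\ge C(\rho_r+p/n)\log^4n$.*

The proof is in Section A. For comparison, Theorem 2 of Li and Tan (2026) gives the HS error bound
$$\mathcal E_{n,1}=\frac{dp^2}{\sqrt n\,\nu_d\,\epsilon}+\frac{p\,d^{-\beta}}{\epsilon}+\epsilon,$$
where $d$ and $\epsilon$ are tuning parameters and $\nu_d$ is the smallest spacing among the leading $d+1$ eigenvalues. Their decay condition forces $\nu_d\lesssim d^{-2-2\beta}$. Thus every tuning has $\mathcal E_{n,1}\gtrsim n^{-\beta/(12+12\beta)}$ and $\mathcal E_{n,1}\gtrsim pn^{-1/4}$. Under our stronger tail condition, Theorem 1 needs an HS gap of at most order $\sqrt{p/n}\,\log^4n$.

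**Theorem 2.** *For every ordering procedure, there is a Gaussian model in $\mathcal L_r(\beta)$ with*
$$\|\Gamma_{\epsilon_1}\|_q=\dots=\|\Gamma_{\epsilon_p}\|_q,\qquad \tau_q\ge c\,\rho_r/\log^{8+8\beta}n,$$
*under which the procedure returns an invalid ordering with probability at least $2/5$.*

The proof is in Section C. The term $n^{-1/2}$ is the known scalar obstruction, and our contribution is the other terms. Since a correct graph yields a valid ordering, the bound also applies to graph recovery. As $p/n\le\rho_r$ when $\beta=0$, the two theorems give the following.

**Corollary 1.** *If $\mathcal P=\mathcal L_r(\beta)$, or if $\beta=0$ and $\mathcal P=\mathcal M_r(0)$, then*
$$c\,\rho_r/\log^{8+8\beta}n\ \le\ \tau_q^*(\mathcal P)\ \le\ C\rho_r\log^4n .$$

For $\beta=0$, the critical gaps are as follows, up to logarithmic factors.

| Norm of the gap | Bounded operator norm ($r=\infty$) | Bounded HS norm ($r=2$) |
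|---|---|---|
| $q=1$ | $1$ | $p/n+n^{-1/2}$ |
| $1<q<2$ | $(p/n)^{1-1/q}$ | $p/n+n^{-(1-1/q)}$ |
| $q=2$ | $\sqrt{p/n}$ | $p/n+n^{-1/2}$ |
| $q>2$ | $(p/n)^{1-1/q}+n^{-1/2}$ | $p/n+n^{-1/2}$ |

An HS gap $\tau$ therefore costs about $p/\tau^2$ observations when $r=\infty$, and about $p/\tau+1/\tau^2$ when $r=2$. In the last column, the exponent is discontinuous at $q=1$, where the norm is linear on covariance operators.

The entry for $q=1$ and $r=\infty$ holds without logarithms, and it characterizes the trace norm. Below, norms are defined on trace-class operators and normalized so that $\|T\|_\infty\le\|T\|\le\|T\|_1$.

**Theorem 3.** *Fix $p\ge3$ and a unitarily invariant norm. Let $e_n(\tau)$ be the minimax probability of an invalid ordering over the models in $\mathcal L_\infty(0)$ whose gap in this norm is at least $\tau$.*

1. *If the norm is not equivalent to the trace norm, then $e_n(\tau)\to0$ for every $\tau>0$.*
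2. *If $\|\cdot\|\ge c_0\|\cdot\|_1$ with $c_0>0$, then $e_n(10^{-5}c_0)\ge1/2$ for every $n$. This holds even over Gaussian models whose error covariance operators all have the same eigenvalues.*

The proof is in Section D.

## 5 Construction of Hard Models

Fix integers $K\ge4$, $1\le m\le D$ and $M\ge3D$, and a number $0<\delta\le1/8$. Put
$$N=\lceil\sqrt D\,\rceil,\qquad\omega_1=\delta K^{-3/2},\qquad\omega_2=\delta K^{-1/2},\qquad\gamma=2\delta/K,$$
so that $\gamma^2=4\omega_1\omega_2$. Let $e_1,\dots,e_K,\eta_1,\eta_2$ be independent standard normals, and let $e_0=0$. A *chain* is the vector $(x_1,\dots,x_K,y_1,y_2)$ given by
$$\begin{aligned}x_j&=e_j-e_{j-1},\\ y_1&=\omega_1\textstyle\sum_je_j+\omega_2e_K+\eta_1,\\ y_2&=\omega_1\textstyle\sum_je_j-\omega_2e_K+\gamma\eta_1+\eta_2.\end{aligned}\tag{5.1}$$
The covariance matrix $\Sigma$ of $x$ is tridiagonal with off-diagonal entries $-1$. It satisfies $\det\Sigma=1$ and $\Sigma\preceq4I$.

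Given $x$, the variances of $y_1$ and $y_2$ are $1$ and $1+\gamma^2$, so the ordering criterion selects $y_1$ first. On the other hand, $s=(y_1+y_2)/2$ and $t=(y_1-y_2)/2$ satisfy
$$\operatorname{Cov}(s,t)=0,\quad\operatorname{Cov}(s,x_j)=\omega_1\mathbf 1\{j=1\},\quad\operatorname{Cov}(t,x_j)=\omega_2\mathbf 1\{j=K\}.\tag{5.2}$$
Exchanging $y_1$ and $y_2$ replaces $t$ by $-t$. The causal direction is thus encoded in the sign of a product of $K+1$ covariances along the path $s,x_1,\dots,x_K,t$. Hiding one bit along a long path or cycle is a familiar device in streaming lower bounds (Verbin and Yu, 2011; Li and Woodruff, 2016).

Take $m+N-1$ independent chains. Let $Y_1,Y_2\in\mathbb R^m$ collect the variables $y_1,y_2$ of the first $m$ chains. Let $\tilde V_j\in\mathbb R^M$ list the variables $x_j$ of all chains, followed by independent standard normals. We call the latter *padding*; there are at least $D$ of them. Put $V_j=O_j\tilde V_j$ and $V=(V_1,\dots,V_K)$. Here $O_1,\dots,O_K$ are independent Haar orthogonal matrices, drawn once and shared by all $n$ observations.

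**Proposition 1.** *There is an absolute constant $C_0$ with the following property. If $\theta\ge2$ and $D\ge C_0\theta nK$, then the total variation distance between the laws of $n$ observations of $(V,Y_1,Y_2)$ and of $(V,Y_2,Y_1)$, averaged over the $O_j$, is at most*
$$C_0KD^{3/2}\theta^{-K/2}.$$

The proof is in Section B. With $K$ of order $\log n$, about $n$ dimensions hide the direction. Section C distributes them over the nodes, giving each node about $d=n/p$ dimensions of variance $d^{-1-2\beta}$. The resulting gap is about $d^{1/q}d^{-1-2\beta}=(p/n)^\alpha$.

## 6 Discussion

All norms are interchangeable for identification, but a gap of given size carries very different information in different norms. Our results compare these guarantees. They do not say that one norm gives a better algorithm on every model, since the gap of a model also depends on the norm.

The bounds are uniform over classes, so they are compatible with the pointwise consistency proved by Li and Tan (2026). The hard models have finite rank and may have repeated eigenvalues. For $q=2$ they satisfy that paper's identifiability conditions, but not its auxiliary injectivity and eigengap conditions, which Theorem 1 does not need.

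We have not determined the exact logarithmic factors. For non-linear models with $\beta>0$ we prove only the upper bound, and we do not know whether its extra term $p/n$ is necessary. Heavy tails and discretely observed curves are not covered.

## References

Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106.

Daskalakis, C., Kandiros, V. and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

Gao, M., Tai, W. M. and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. arXiv:2201.10548.

Gohberg, I. C. and Krein, M. G. (1969). *Introduction to the Theory of Linear Nonselfadjoint Operators*. AMS.

Kline, P., Saggio, R. and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica* 88.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

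Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, K.-Y. and Li, L. (2022). Functional structural equation model. *J. R. Stat. Soc. B* 84.

Li, K. and Tan, R. (2026). Functional causal discovery via conditional covariance ordering. arXiv:2609.27256.

Li, Y. and Woodruff, D. P. (2016). On approximating functions of the singular values in a stream. *STOC*.

Liu, X., Zheng, S. and Feng, X. (2020). Estimation of error variance via ridge regression. *Biometrika* 107.

Park, G. (2020). Identifiability of additive noise models using conditional variances. *J. Mach. Learn. Res.* 21.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101.

Spencer, J. (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289.

Verbin, E. and Yu, W. (2011). The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*.

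Yang, T.-L., Lee, K.-Y., Zhang, K. and Suzuki, J. (2024). Functional linear non-Gaussian acyclic model for causal discovery. *Behaviormetrika* 51.

Zhou, F., He, K., Wang, K., Xu, Y. and Ni, Y. (2023). Functional Bayesian networks for discovering causality from multivariate functional data. *Biometrics* 79.

# Supplementary Material

## A Proof of Theorem 1

Fix $j$ and $k\in\{j\}\cup\mathrm{de}(j)$. Let $\mathcal F_j$ be the $\sigma$-field generated by all observations of the nodes in $\mathrm{nd}(j)$. Let $\mathbb S\subseteq\mathrm{nd}(j)$ be an $\mathcal F_j$-measurable set, so that $W$ is $\mathcal F_j$-measurable.

Write $X_{ka}=F_a+\xi_a$ with $F_a=E(X_{ka}\mid\mathcal F_j)$. The pairs $(F_a,\xi_a)$ are i.i.d. Given $\mathcal F_j$, the $\xi_a$ are independent and centered. With $\Gamma=\Gamma_{k|\mathrm{nd}(j)}$, define $B$ and $\Xi$ by
$$\hat\Gamma_{k|\mathbb S}=\Gamma+B+\Xi,\qquad B=\frac1n\sum_{a,b}W_{ab}F_a\otimes F_b\succeq0.\tag{A.1}$$

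**Lemma 1.** *In both cases of Theorem 1, with probability at least $1-2n^{-6}$,*
$$|\operatorname{tr}\Xi|\le Cn^{-1/2}\log^{5/2}n,\qquad\|\Xi\|_q\le C(n^{-1/2}+n^{-\alpha})\log^{7/2}n .$$

*Proof.* Let $U_a$ be independent Hilbert-valued variables and let $u\ge2$. Symmetrization and the Khintchine–Kahane inequality (Ledoux and Talagrand, 1991) give
$$\Big\|\sum_a(U_a-EU_a)\Big\|_{L^u}\le C\sqrt u\,\Big\|\Big(\sum_a\|U_a\|^2\Big)^{1/2}\Big\|_{L^u}.\tag{A.2}$$
Take $u=\lceil7\log n\rceil$ and $0\le d\le n$. Let $Q=I-P$, where $P$ is the projection for $X_k$ in Assumption 1, and put $\Lambda=\max_a(\|QF_a\|^2+\|Q\xi_a\|^2)$. Assumption 1 and conditional Jensen's inequality give $\|\Lambda\|_{L^u}\le Cu(d+1)^{-2\beta}$.

The operator $nQ\Xi Q$ is a sum of three kinds of terms.

*Cross terms.* These are $\sum_bz_b\otimes Q\xi_b$ and its adjoint, where $z_b=\sum_aW_{ab}QF_a$. Apply (A.2) given $\mathcal F_j$. Since $\sum_b\|z_b\|^2\le\|W\|_\infty^2n\Lambda$, the sum of squares in (A.2) is at most $\|W\|_\infty^2n\Lambda^2$.

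*Off-diagonal term.* The sum $\sum_{a\ne b}W_{ab}Q\xi_a\otimes Q\xi_b$ equals four times the average, over subsets $\mathbb I\subseteq\{1,\dots,n\}$, of the same sum restricted to $a\in\mathbb I$, $b\notin\mathbb I$. Given $\mathcal F_j$ and $(\xi_a)_{a\in\mathbb I}$, each restricted sum has the form of a cross term and obeys the same bound.

*Diagonal term.* This is $\sum_aW_{aa}Q\xi_a\otimes Q\xi_a-nQ\Gamma Q$. For the iterated weights, $W_{aa}=1$ and (A.2) applies unconditionally. In a linear model, $\xi_a$ is a linear function of the errors outside the ancestral set $\mathrm{nd}(j)$, so it is independent of $\mathcal F_j$. As $\operatorname{tr}W=n$, (A.2) then applies given $\mathcal F_j$. In both cases the sum of squares obeys the same bound as before.

Put $\varepsilon=Cn^{-1/2}\log^{5/2}n$. By (3.2) and Markov's inequality, $\|Q\Xi Q\|_2\le\varepsilon(d+1)^{-2\beta}$ except with probability $e^{-u}\le n^{-7}$. The same argument with $d=0$ and inner products in place of tensor products gives $|\operatorname{tr}\Xi|\le\varepsilon$. Suppose that all these $n+2$ bounds hold.

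The operator $\Xi-Q\Xi Q$ has rank at most $2d$, so $\sum_{i>2d}s_i(\Xi)^2\le\varepsilon^2(d+1)^{-4\beta}$. Taking $d=\lfloor(i-1)/3\rfloor$ gives
$$s_i(\Xi)\le C\varepsilon\,i^{-1/2-2\beta},\qquad i\le3n+1 .$$
Summing over dyadic blocks, the first $3n$ singular values have $\ell_q$ norm at most $C\varepsilon(1+n^{1/2-\alpha})\log n$.

Next, $\Xi+\Gamma=\hat\Gamma_{k|\mathbb S}-B$ has rank at most $2n$. Hence $\sum_{i>3n}s_i(\Xi)\le\sum_{i>n}s_i(\Gamma)\le L^2n^{-2\beta}$. The remaining singular values therefore have $\ell_q$ norm at most
$$(C\varepsilon n^{-1/2-2\beta})^{1-1/q}(L^2n^{-2\beta})^{1/q}\le Cn^{-\alpha}\log^{5/2}n.\qquad\square$$

Put $b_\infty=(p/n)^\alpha$ and $b_2=(p/n)^{1+2\beta}$.

**Lemma 2.** *With probability at least $1-1/(2n)$, the following holds for all $k=j$ and all $\mathbb S$ with $\mathrm{pa}(j)\subseteq\mathbb S\subseteq\mathrm{nd}(j)$. The one-step weights give $\|B\|_q\le Cb_r\log n$, and the iterated weights give $\|B\|_q\le C(b_r+p/n)\log^2n$.*

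*Proof.* Put $\ell=8L^2\log n$. By a union bound, with the stated probability,
$$\|(I-P)V_a\|^2\le\ell(d+1)^{-2\beta}$$
for all $a,d\le n$, all $i$, and $V\in\{X_i,\ \kappa(\cdot,X_i),\ E(X_i\mid X_{\mathrm{pa}(i)})\}$. For the last choice we use the projection for $X_i$ and Jensen's inequality.

On this event, for each $d\le n$ there is a projection $\bar P$ of rank at most $2pd$ with
$$\|(I-\bar P)\zeta_a\|^2\le3p\ell(d+1)^{-2\beta}\quad\text{for all }a.$$
For $d=0$ take $\bar P=0$. For $d\ge1$, take the direct sum of the projections above and the constant coordinate.

Let $\mathbf Z$ be the operator with columns $\zeta_a$. Put $n_t=n2^{-t}$, $d_t=\lfloor n_t/(8p)\rfloor$ and $A_t=\mathbf ZH_t\mathbf Z^*$. If $\lambda_t>0$, then $W_t=W_t(\lambda_t)$, and $H_t\preceq I$ gives
$$\frac{n_t}2=\operatorname{tr}(H_t-W_t)\le\operatorname{tr}\{A_t(A_t+\lambda_t)^{-1}\}\le2pd_t+\frac{3p\ell\,n_t}{\lambda_t(d_t+1)^{2\beta}} .$$
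Since $2pd_t\le n_t/4$, we get $\lambda_t\le12p\ell(d_t+1)^{-2\beta}$. Also $\mathbf ZW_t(\lambda)\mathbf Z^*=\lambda A_t(A_t+\lambda)^{-1}\preceq\lambda I$. Therefore
$$\mathbf ZW_t\mathbf Z^*\preceq12p\ell(d_t+1)^{-2\beta}I.\tag{A.3}$$
This also holds for $t=T$, because $n_T\le1$ and $d_T=0$.

Absorbing the intercept into the constant coordinate gives $F_a=\tilde R\zeta_a$. Here $\|\tilde R\|_r\le C$, because $\|\mu_j\|\le L$ and $\|EZ_{\mathrm{pa}(j)}\|\le L\sqrt{2p}$. Let $B_t=n^{-1}\tilde R\mathbf ZW_t\mathbf Z^*\tilde R^*$.

If $r=2$, then (A.3) gives $\|B_t\|_q\le\|B_t\|_1\le C\ell(p/n)(d_t+1)^{-2\beta}$.

If $r=\infty$, this bound holds for $\|B_t\|_\infty$. Since $W_t\preceq H_t$, the eigenvalues of $B_t$ after the first $d_t$ sum to at most
$$\frac{n_t}n\,\ell(d_t+1)^{-2\beta}\le8\ell\,\frac pn\,(d_t+1)^{1-2\beta}.$$
Thus $\|B_t\|_1\le C\ell(p/n)(d_t+1)^{1-2\beta}$, and interpolation gives $\|B_t\|_q\le C\ell(p/n)(d_t+1)^{1-\alpha}$.

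Finally, $1\le d_t+1\le d_0+1\asymp n/p$. For both values of $r$, the bound is therefore at most $C\ell b_r$ when $t=0$, and at most $C\ell(b_r+p/n)$ for every $t$. Summing over $t$ proves the lemma. $\square$

*Proof of Theorem 1.* The conditioning sets are chosen from the data, so we first decouple them. For each $j$, run the algorithm on the nodes in $\mathrm{nd}(j)$ alone, keeping the constant coordinate $\sqrt p$. Let $\mathbb S_{j,t}$ be the set of its first $t$ selections. This set is $\mathcal F_j$-measurable. If the first $t$ selections of the full algorithm lie in $\mathrm{nd}(j)$, then by induction they form $\mathbb S_{j,t}$.

Apply Lemma 1 to the at most $p^3$ triples $(j,k,\mathbb S_{j,t})$. With probability at least $1-1/n$, all its conclusions and those of Lemma 2 hold. For each triple,
$$\big|\,\|\hat\Gamma_{k|\mathbb S}\|_q-\|\Gamma+B\|_q\big|\le\varepsilon':=C\big(n^{-1/2}+n^{-\alpha}\mathbf 1\{q>1\}\big)\log^{7/2}n .$$
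For $q=1$ this uses the bound on $\operatorname{tr}\Xi$, since both operators are positive semidefinite.

Suppose that the first $t$ selected nodes form an ancestral set $\mathbb S$, and that $k\notin\mathbb S$ has a parent outside $\mathbb S$. Then $k$ has an ancestor $j\notin\mathbb S$ with $\mathrm{pa}(j)\subseteq\mathbb S$. We have $\mathbb S\subseteq\mathrm{nd}(j)$, so $\mathbb S=\mathbb S_{j,t}$. Using $B\succeq0$ for node $k$, and writing $B^{(j)}$ for the bias term of node $j$,
$$\|\hat\Gamma_{k|\mathbb S}\|_q-\|\hat\Gamma_{j|\mathbb S}\|_q\ge\tau_q-\|B^{(j)}\|_q-2\varepsilon'>0 .$$
Thus $k$ is not selected next, and the theorem follows by induction. $\square$

## B Proof of Proposition 1

**Step 1: reduction to one chain.** Let $G_j$ be the $n\times n$ Gram matrix of the observations of $V_j$. By Haar invariance, the observations of $V$ can be generated from $G_1,\dots,G_K$ using independent randomness. It therefore suffices to compare the joint laws of the $G_j$ and the observations of $(s,\pm t)$ from the first $m$ chains.

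Each $G_j$ is a sum of independent contributions from the chains and the padding. Adding or appending the same independent variables cannot increase total variation. We change the sign of $t$ in one chain at a time. At the cost of a factor $m$, this reduces the problem to one pair $(s,t)$, $N$ chains $x^{(1)},\dots,x^{(N)}$, and $D-1$ padding coordinates.

Apply an orthogonal transformation to the chain index that sends the first basis vector to $N^{-1/2}(1,\dots,1)$. This preserves the $G_j$ and the law of the $x^{(l)}$. Each chain now has the covariances (5.2) with $(s,t)$, divided by $\sqrt N$. The same Gaussian law is given by
$$s=s_0+\frac{\omega_1}{\sqrt N}\sum_{l=1}^N\Big(\sum_je^{(l)}_j+\xi_l\Big),\qquad t=t_0+\frac{\omega_2}{\sqrt N}\sum_{l=1}^N\big(e^{(l)}_K-\xi_l\big).$$
Here $s_0,t_0,\xi_1,\dots,\xi_N$ are further independent centered normals, the $\xi_l$ are standard, and
$$\operatorname{Var}s_0=\frac{1+(1+\gamma)^2}4-\omega_1^2\ge\frac14,\qquad\operatorname{Var}t_0=\frac{1+(1-\gamma)^2}4-\omega_2^2\ge\frac14 .$$

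Changing the sign of $t$ is equivalent in law to changing the signs of its $N$ summands. We again do so one at a time. At the cost of a factor $N$, we may keep only $s_0$, $t_0$, the terms with $l=1$, and the padding. The remaining $s$ and $t$ have variances in $[1/4,1]$, and we standardize them.

The resulting data are a function of $n$ observations from $N(0,\Omega_u^\pm)$ in $\mathbb R^{1+KD+1}$, where
$$\Omega_u^\pm=I+U\Delta_\pm U^\top,\qquad U=\operatorname{diag}(N^{-1/2},u_1,\dots,u_K,N^{-1/2}).$$
The $u_j$ are independent uniform unit column vectors in $\mathbb R^D$. The matrix $\Delta_+=\Delta$ is symmetric and tridiagonal, indexed by $0,\dots,K+1$. Its middle block is $\Sigma-I$, its two end diagonal entries vanish, and $0<\Delta_{01},\Delta_{K,K+1}\le1/8$. Hence $\|\Delta\|_\infty\le4$. Also $\Delta_-=J\Delta J$ with $J=\operatorname{diag}(1,\dots,1,-1)$.

Let $\eta$ be the total variation distance between these two mixtures. Since $mN\le2D^{3/2}$, it remains to prove that $\eta^2\le CK\theta^{-K}$ for an absolute constant $C$.

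**Step 2: truncation.** We use a truncated second moment. Let $Q$ be the standard normal law of the sample, let $L_u^\pm$ be the likelihood ratios with respect to $Q$, and put $g_u=L_u^+-L_u^-$.

The ratios depend only on the $\nu=n(K+2)$ orthonormal coordinates of the sample in the range of $U$. Let $\chi_u$ be the sum of their squares. For one observation, these coordinates are $(s,x,\pm t)$. Their covariance has determinant at least $1/16$, since $\det\Sigma=1$ and $\operatorname{Cov}\{(s,t)\mid x\}\succeq I/4$. Thus $L_u^\pm\le4^ne^{\chi_u/2}$.

Put $\mathcal A_u=\{\chi_u\le120\theta\nu\}$. Under any centered Gaussian law with covariance at most $10I$, we have $Ee^{\chi_u/40}\le2^{\nu/2}$, so
$$P(\mathcal A_u^c)\le e^{-2\theta\nu}.\tag{B.1}$$
As $\Omega_u^\pm\preceq5I$, the Cauchy–Schwarz inequality gives
$$2\eta\le2e^{-2\theta\nu}+\Big(E_{u,u'}\int_{\mathcal A_u\cap\mathcal A_{u'}}g_ug_{u'}\,dQ\Big)^{1/2},\tag{B.2}$$
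where $u'$ is an independent copy of $u$.

Write $\Psi=U^\top U'=\operatorname{diag}(\psi_0,\dots,\psi_{K+1})$ and $\psi_*=\max_j|\psi_j|$. Here $\psi_0=\psi_{K+1}=1/N$. The other $\psi_j$ are independent and symmetric, and their even moments are at most those of $N(0,1/D)$. Therefore
$$E\exp(D\psi_*^2/4)\le\sqrt2K+e^{1/4}\le2K.\tag{B.3}$$

Call $(u,u')$ *good* if $\psi_*\le1/8$. The other pairs have probability at most $2Ke^{-D/256}$, and the integral in (B.2) is always at most $2e^{61\theta\nu}$. For large $C_0$, these pairs contribute at most $4Ke^{-\theta\nu}$.

For a good pair, let $\Omega\in\{\Omega_u^\pm\}$ and $\Omega'\in\{\Omega_{u'}^\pm\}$. We have $\Omega^{-1}\succeq(I+4UU^\top)^{-1}$. The latter matrix equals $I-\frac45u_ju_j^\top$ on block $j$, and $N/(N+4)\ge2/3$ on the two ends. Since $\|u_ju_j^\top+u_j'u_j'^\top\|_\infty\le9/8$,
$$\Omega^{-1}+\Omega'^{-1}-I\succeq I/10 .$$
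The product of the two likelihood ratios, times $dQ$, is thus a multiple of a centered Gaussian law with covariance at most $10I$. Its total mass is
$$\det\{I-(\Omega-I)(\Omega'-I)\}^{-n/2}=\det(I-\Delta_\pm\Psi\Delta_\pm\Psi)^{-n/2}\le(4/3)^{\nu/2}\le e^\nu,$$
where the two signs are those of $\Omega$ and $\Omega'$. By (B.1), removing the truncation changes the integral in (B.2) by at most $8e^{-\theta\nu}$. The untruncated integral equals
$$2\{f(\Psi)-f(J\Psi)\},\qquad f(\Psi)=\det(I-\Delta\Psi\Delta\Psi)^{-n/2}.$$

**Step 3: cancellation.** Let $f_k(\Psi)$ be the coefficient of $z^k$ in $\det(I-z\Delta\Psi\Delta\Psi)^{-n/2}$. It is a homogeneous polynomial of degree $k$ in the entries of $\Psi\Delta\Psi$, and hence in the quantities $\psi_j^2$ and $\psi_j\psi_{j+1}$.

A monomial contributes to $E[\{f_k(\Psi)-f_k(J\Psi)\}\mathbf 1\{\text{good}\}]$ only if it is odd in $\psi_{K+1}$ and even in each of $\psi_1,\dots,\psi_K$. It must then contain each of the $K+1$ products $\psi_j\psi_{j+1}$ an odd number of times. So all terms with $k\le K$ vanish.

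For good pairs, the $K+2$ eigenvalues of $\Delta\Psi\Delta\Psi$ have modulus at most $y=16\psi_*^2\le1/4$. Thus $|f_k|$ is at most the $k$th term of the Taylor series of $(1-y)^{-\nu/2}$. Taylor's theorem and $K\le\nu$ give
$$\sum_{k\ge K}|f_k|\le\frac{(2\nu y)^K}{K!}\,e^{3\nu y}\le\theta^{-K}e^{(2\theta+3)\nu y}\le\theta^{-K}e^{D\psi_*^2/4}.$$
The same bound holds at $J\Psi$. By (B.3), the untruncated integral contributes at most $8K\theta^{-K}$. As $e^{-\theta\nu}\le\theta^{-K}$, (B.2) yields $\eta^2\le CK\theta^{-K}$. $\square$

## C Proof of Theorem 2

We identify Euclidean spaces with subspaces of $L^2[0,1]$ through a fixed orthonormal system. It suffices to treat each term of $\rho_r$ separately.

We use the following testing argument. Suppose that a random model always contains the edge $i\to k$ and has the required properties with probability at least $19/20$. Suppose also that exchanging the labels $i$ and $k$ changes the law of the sample by at most $1/10$ in total variation. The average error probabilities of any procedure under the two labelings then sum to at least $9/10$. Hence some model with the required properties has error probability at least $9/20-1/20=2/5$.

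### C.1 Embedding the chains in a graph

We use the vectors of Section 5 and condition on the $O_j$. Each node has two parts,
$$X_i=(\sqrt v\,X_i',\ \sqrt w\,X_i'')\in\mathbb R^m\oplus\mathbb R^d,$$
where $m\le\min(d,D)$ and
$$v=\frac{4^{-\beta}}{4}m^{-1-2\beta},\qquad w=\frac{4^{-\beta}}{16}d^{-1-2\beta},\qquad\delta=\frac18\sqrt{w/v}.$$

*First parts.* Let $\zeta_i\sim N(0,I_m)$ be independent and let $X_0'=0$. Put
$$X_i'=\tfrac12X_{i-1}'+\zeta_i\ \ (i\le p-2),\qquad X_{p-1}'=\tfrac12X_{p-2}'+Y_1,\qquad X_p'=\tfrac12X_{p-2}'+Y_2 .$$

*Second parts, concentrated version.* Take $M=3D$, $d=KM$ and $X_1''=V$. Let the other $X_i''$ be independent copies of the unrotated vector $(\tilde V_1,\dots,\tilde V_K)$. Each $X_i''$ is part of its node's error. This version is available for every $p\ge3$.

*Second parts, spread version.* Suppose that $p\ge K^2+2$. Take $g=\lfloor(p-2)/K^2\rfloor$, $d=\lceil3D/g\rceil$ and $M=gd$. Let $P_0$ be the projection onto the first $m+N-1$ coordinates. Since $x_j=e_j-\sum_{l<j}x_l$,
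$$V_j=\Phi_jV+\bar e_j,\qquad\Phi_jV=-O_jP_0\sum_{l<j}O_l^\top V_l,$$
where the $\bar e_j\sim N(0,I_M)$ are independent and $\|\Phi_j\|_\infty\le\sqrt K$.

Adjoin $K-1$ independent $N(0,I_M)$ vectors to $V_j$, and apply a $K\times K$ orthogonal matrix with first column $K^{-1/2}(1,\dots,1)^\top$. This produces $V_{j1},\dots,V_{jK}$ with
$$V_j=K^{-1/2}\sum_hV_{jh},\qquad V_{jh}=K^{-1/2}\Phi_jV+e_{jh},\tag{C.1}$$
where all $e_{jh}\sim N(0,I_M)$ are independent. Cut each $V_{jh}$ into $g$ pieces of length $d$. Use these pieces as $X_1'',\dots,X_{gK^2}''$, in increasing order of $j$. Let the remaining $X_i''$ be independent $N(0,I_d)$.

In both versions, $V$ is the image of $(X_1'',\dots,X_{p-2}'')$ under a linear map of norm one. We now check the required properties.

*Structural equations.* By (5.1), $Y_1=A_+V+\boldsymbol\eta_1$ and $Y_2=A_-V+\gamma\boldsymbol\eta_1+\boldsymbol\eta_2$, where $\boldsymbol\eta_1,\boldsymbol\eta_2$ are independent $N(0,I_m)$ vectors. The coefficient of $x_j$ is $\omega_1(K-j+1)\pm\omega_2$, so $\|A_\pm\|_\infty\le2\delta$. Therefore
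$$\begin{aligned}X'_{p-1}&=\tfrac12X'_{p-2}+A_+V+\boldsymbol\eta_1,\\ X_p'&=\gamma X_{p-1}'+\tfrac{1-\gamma}2X_{p-2}'+(A_--\gamma A_+)V+\boldsymbol\eta_2 .\end{aligned}$$
For these two nodes, $\|R_i\|_\infty\le\gamma+1/2+4\delta\sqrt{v/w}\le2$. For all other nodes, $\|R_i\|_\infty\le1$, using (C.1) in the spread version. The graph contains the path $1\to2\to\dots\to p$.

*Errors.* The errors are independent, with covariances $vI_m\oplus w\Gamma_i''$. The matrices $\Gamma_i''\preceq4I_d$ all have the same eigenvalues.

*Assumption 1.* The two parts of $X_i$ have expected squared norms at most $2vm=(2m)^{-2\beta}/2$ and $4wd=(2d)^{-2\beta}/4$. For ranks below $m$, use the zero projection. For ranks in $[m,m+d)$, project onto the first part, and for larger ranks onto both parts. This verifies (2.1).

*Gap.* Let $\Pi$ be the projection onto the first part, and let $i<k$. The first part of $X_{k-1}$ enters that of $X_k$ with coefficient $1/2$ or $\gamma$, and does not enter the second part. Hence
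$$\Gamma_{k|\mathrm{nd}(i)}\succeq\Gamma_{k|\{1,\dots,k-2\}}\succeq\Gamma_{\epsilon_k}+\gamma^2v\Pi .$$
We have $\Gamma_{\epsilon_k}\preceq vI$ and $\operatorname{tr}\Gamma_{\epsilon_k}\le2vm$. So the sum of its $l$ largest eigenvalues is at most $2v\min(l,m)$, and adding $\gamma^2v\Pi$ raises this sum by $\gamma^2v\min(l,m)$. By Ky Fan's principle, every unitarily invariant norm increases by a factor of at least $1+\gamma^2/2$. In every such norm, therefore,
$$\text{gap}\ \ge\ \frac{\gamma^2v}2\|\Pi\|=\frac{w\|\Pi\|}{32K^2}.\tag{C.2}$$

*Exchange of labels.* The vectors $X_{p-1}''$ and $X_p''$ are i.i.d. and independent of everything else. Exchanging the labels $p-1$ and $p$ is thus equivalent in law to exchanging $Y_1$ and $Y_2$. The sample is built from $(V,Y_1,Y_2)$ and independent noise by a map that does not involve the $O_j$. So Proposition 1 bounds the resulting change in total variation.

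### C.2 The terms involving $p$

For the rest of Section C, take $\theta=2$, $K=\lceil C_1\log n\rceil$ and $D=\lceil2C_0nK\rceil$. For a large absolute constant $C_1$, the bound in Proposition 1 is at most $1/20$.

Let $r=\infty$. Use the spread version if $p\ge K^2+2$, and the concentrated version otherwise. Take $m=\min(d,D)$. In either case, $d\le CK^4n/p$ and $m\ge d/(3K)$. Then (C.2) gives
$$\tau_q\ge cK^{-3}d^{-\alpha}\ge cK^{-3-4\alpha}(p/n)^\alpha .$$

Let $r=2$, and let $C_2$ be a large constant. If $p<C_2K^3N$, then $(p/n)^{1+2\beta}\le Cn^{-1/2}\log^{7/2}n$, and Section C.4 suffices. Otherwise use the spread version with $m=1$. Then $d\le CK^3n/p$, and (C.2) gives
$$\tau_q\ge cK^{-5-6\beta}(p/n)^{1+2\beta}.$$

It remains to bound the HS norms of the $R_i$. The operators $R_{p-1}$ and $R_p$ have rank one, so their HS norms are at most $2$. For the other nodes, (C.1) bounds $\|R_i\|_2^2$ by $1/4$ plus the sum of squares of a $d\times N$ submatrix of some $O_j$.

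Each entry $o$ of $O_j$ satisfies $Ee^{Mo^2/4}\le\sqrt2$, and $M\le3D+n$. So with probability at least $19/20$, all $KM^2$ entries satisfy $o^2\le C(\log n)/M$. Each sum of squares is then at most $CN(\log n)/g\le1$, provided $C_2$ is large. Hence $\|R_i\|_2\le2$ for all $i$.

### C.3 The term $n^{-\alpha}$ in $\rho_2$

For $q\ge2$ this term is at most $n^{-1/2}$, so let $1<q<2$. Take $\delta=1/8$, $m=D$ and $M=3D$. Let $\Sigma_i$ be the covariance matrix of $(x,y_i)$, for $i=1,2$. These two matrices have the same diagonal, and both are at most $6I$.

For $z\ge0$, the $(1,K)$ entry of $(\Sigma+zI)^{-1}$ is $1/\det(\Sigma+zI)$, by the cofactor formula. Schur complements and (5.2) therefore give
$$\det(\Sigma_2+zI)-\det(\Sigma_1+zI)=4\omega_1\omega_2=\gamma^2 .$$
The map $(x,y_1)\mapsto(e,\eta_1)$ is unit triangular. Thus $\det\Sigma_1=1$ and $\operatorname{tr}\Sigma_1^{-1}\le K(K+1)/2+1+4\delta^2\le K^2$. It follows that $\det(\Sigma_1+zI)\le\exp(zK^2)\le3$ for $z\le K^{-2}$.

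By scaling, $\int_0^\infty z^{q-1}\{\lambda/z-\log(1+\lambda/z)\}\,dz=C_q\lambda^q$, where $0<C_q<\infty$. As the traces agree,
$$C_q(\operatorname{tr}\Sigma_1^q-\operatorname{tr}\Sigma_2^q)=\int_0^\infty z^{q-1}\log\frac{\det(\Sigma_2+zI)}{\det(\Sigma_1+zI)}\,dz\ge c\gamma^2K^{-2q}\ge cK^{-6}.$$

Let $U_i=(V,Y_i)\in\mathbb R^d$, where now $d=(3K+1)D$. Given the rotations, the covariance of $U_i$ is orthogonally equivalent to the direct sum of $D$ copies of $\Sigma_i$ and a fixed matrix that does not depend on $i$. Let $T_i$ be the trace of its $q$th power. These numbers are deterministic, with $T_1-T_2\ge cDK^{-6}$ and $T_1\le6^qd$.

Take independent versions of $U_1$ and $U_2$, with independent rotations. Let $\xi$ be an independent centered normal with variance $(T_1-T_2)^{1/q}$. With $w=4^{-\beta}d^{-1-2\beta}/16$, put
$$X_1=\sqrt w\,(\xi,U_2),\qquad X_2=\sqrt w\,(\xi,U_1).$$
Let all other nodes be isolated, independent copies of $\sqrt w\,(0,U_1)$.

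This is a linear model with the single edge $1\to2$, whose operator is a rank-one projection. Every error covariance has $q$-norm $wT_1^{1/q}$. Each node has dimension at most $d+1$ and $E\|X_i\|^2\le12wd\le(2d)^{-2\beta}$, so (2.1) holds. Moreover,
$$\tau_q=w\{(2T_1-T_2)^{1/q}-T_1^{1/q}\}\ge cK^{-7}d^{-\alpha}\ge cK^{-7-2\alpha}n^{-\alpha}.$$
By Proposition 1, the samples of $U_1$ and $U_2$ are within $1/20$ in total variation. Exchanging the labels $1$ and $2$ therefore changes the law of the sample by at most $1/10$.

### C.4 The term $n^{-1/2}$

This is the standard scalar example. Let the errors be independent $N(0,1/2)$ variables, and let $X_2=\gamma_0X_1+\epsilon_2$ with $\gamma_0^4=1/(25n)$. Let $X_i=\epsilon_i$ for $i\ne2$. Condition (2.1) holds, and the gap is $\gamma_0^2/2$.

The Kullback–Leibler divergence between the samples under the two labelings is $n\gamma_0^4/2=1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$.

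All the logarithmic losses in Sections C.2 and C.3 have exponent at most $8+8\beta$. This proves Theorem 2. $\square$

## D Proof of Theorem 3

Let $\varphi(m)$ be the norm of a projection of rank $m$.

*Part 1.* By Ky Fan's principle, an operator $T$ of rank $m$ satisfies $\|T\|\ge\|T\|_1\varphi(m)/m$. Finite-rank operators are dense in the trace class, so non-equivalence implies $\inf_m\varphi(m)/m=0$. The same principle gives, for all $T$ and $m$,
$$\|T\|\le\varphi(m)\max\{\|T\|_\infty,\ \|T\|_1/m\}.\tag{D.1}$$

Run the algorithm with the one-step weights and the given norm. Consider the operators $\Xi$ and $B^{(j)}$ in the proof of Theorem 1; there are boundedly many, since $p$ is fixed. By Lemmas 1 and 2 with $q=\infty$, their operator norms tend to zero in probability, uniformly over $\mathcal L_\infty(0)$.

Since $W\preceq2I$, all operators in (A.1) have uniformly bounded expected trace norms. In (D.1), choose $m$ with $\varphi(m)/m$ small, and then let $n\to\infty$. This shows that $\|\Xi\|$ and $\|B^{(j)}\|$ tend to zero in probability, uniformly. The last paragraph of Section A now gives $e_n(\tau)\to0$.

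*Part 2.* Use the concentrated version of Section C.1 with $\beta=0$, $K=4$, $m=D$ and $d=12D$. The errors have the same eigenvalues. By (C.2), the gap is at least
$$\frac{\varphi(D)}{16\cdot12D\cdot512}\ge10^{-5}c_0 .$$
For fixed $n$ and large $D$, apply Proposition 1 with $\theta=D/(4C_0n)$. The two labelings are within $Cn^2D^{-1/2}$ in total variation, and no ordering is valid for both. Letting $D\to\infty$ gives $e_n(10^{-5}c_0)\ge1/2$. $\square$
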